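# Fourth-order multigrid preconditioning of interior point systems for box-constrained elliptic and parabolic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct preconditioners for the linear systems, with a positive diagonal term $\lambda$, that interior point methods produce for box-constrained control problems. Drăgănescu and Petra obtained a spectral distance $O(h^2\|\lambda^{-1/2}\|_{W^2_\infty})$ from the inverse on locally symmetric meshes, and first order on other meshes. We consider linear elements on uniform refinements of any triangulation of a polygon, and coercive operators whose coefficients are smooth on each initial triangle. Our preconditioner uses a different coarse space with Galerkin coarse matrices, and it solves no fine-grid state equation.

For distributed elliptic control with regularization parameter $\beta\le1$, the two-grid distance is at most $\ln(1+Ch^4/\beta)$ for every $\lambda\ge\beta$, and this is sharp. For the backward parabolic problem with sufficiently damped time stepping, any prescribed order in $h$ is attained. A W-cycle retains these orders if the discretization is second-order accurate and the coarsest mesh is fine enough relative to $\beta$.

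## 1. Introduction

This article is concerned with the linear systems that arise when an interior point method (IPM) is applied to
$$
\text{minimize }\ \mathcal J_\beta(u)=\tfrac12\|\mathcal Ku-f\|^2+\tfrac\beta2\|u\|^2,\qquad \underline u\le u\le\overline u, \tag{1.1}
$$
where $\Omega\subset\mathbb R^2$ is a bounded polygon and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Let $\mathcal A$ be a second-order elliptic operator with homogeneous Dirichlet conditions. We treat the two examples that motivate the work of Drăgănescu and Petra [6].

*Example* A: **Time reversal for a parabolic equation.** Here $\mathcal K=e^{-T_f\mathcal A}$ maps the initial value to the state at a time $T_f>0$.

*Example* B: **Distributed elliptic control.** Here $\mathcal K=\mathcal A^{-1}$.

Each IPM step requires the inversion of an operator $\mathcal G_h$ built from a discretization $\mathcal K_h$ and a nodal function $\lambda\ge\beta$. A product with $\mathcal G_h$ costs a state solve and an adjoint solve on the finest grid. One therefore wants a preconditioner $\mathcal S_h$ that contains no such solves, and whose spectral distance $d_\sigma$ from $\mathcal G_h^{-1}$ tends rapidly to zero with $h$.

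For the unconstrained problem, Drăgănescu and Dupont [5] obtained the distance $O(h^2/\beta)$ with linear elements, building on Rieder [15] and on Hanke and Vogel [10]. The extension to IPMs is the main result of [6, Theorems 4.9 and 5.1]. On locally symmetric meshes, and when the right side is small, it reads
$$
d_\sigma(\mathcal G_h^{-1},\mathcal S_h)\le Ch^2\|\lambda^{-1/2}\|_{W^2_\infty(\Omega)} . \tag{1.2}
$$
On other meshes $h^2$ is replaced by $h$. Late in the IPM iteration $\lambda$ may jump across a single element, and then (1.2) gives no convergence.

Later work on this family of preconditioners has also stayed at or below the order of the discretization. For semismooth Newton systems, Drăgănescu [4] obtained essentially order $1/2$. Drăgănescu and Saraswat [7] obtained order one for piecewise constant controls and regular inactive sets. Barker and Drăgănescu [1] used Galerkin coarse operators for the unconstrained problem, with a bound that is linear in the difference between consecutive solution operators. Hartland et al. [11] designed IPM preconditioners whose quality is independent of the mesh and of the barrier parameter, but does not improve under refinement. One can square a small distance by a Newton step [5], at the price of placing fine-grid solves inside the preconditioner.

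We show that the order can be raised without such solves, and without any smoothness of $\lambda$ or symmetry of the initial mesh. Under Conditions 2.1 and 2.2 below, for small $h$ and all $\lambda\ge\beta$ with $0<\beta\le1$, we prove
$$
d_\sigma(\mathcal G_h^{-1},\mathcal S_h)\le
\begin{cases}
\ln(1+Ch^4/\beta)&\text{in Example B},\\[2pt]
2\ln(1+C_Jh^{2J}/\sqrt\beta)&\text{in Example A},
\end{cases} \tag{1.3}
$$
where $J$ can be chosen as large as desired. The dimension of the coarse space is at most that of the usual one plus $O(h^{-3/2})$. In Example B the bound is sharp among low-rank corrections of the diagonal. In that example $\beta$ may also be replaced by any threshold $t\le1$, provided the coarse space keeps the fine nodes near $\{\lambda<t\}$. For $H^2$-regular bang-bang problems this yields a two-grid bound $Ch^4$ at nearly optimal feasible iterates, uniformly down to $\beta=0$.

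The underlying observation is that the coarse problem has to approximate $\mathcal K_h$, not $\mathcal K$. Inside each initial triangle the finite element equations form a difference scheme on a lattice. Their solutions are much smoother as lattice functions than as piecewise linear functions. We exploit this with a high-degree prolongation, and we keep all fine nodes in a thin layer around the initial edges.

Several ingredients have precedents:

- Interior estimates for difference quotients go back to Thomée and Westergren [16] and to Nitsche and Schatz [13].
- Piecewise polynomial Galerkin coarse spaces are used by Edwards and Bridson [8]. Combining a fine boundary mesh with high interior degree recalls Khoromskij and Melenk [12].
- Comparing parabolic problems through their elliptic solution operators follows Bramble, Schatz, Thomée and Wahlbin [2].
- Keeping the IPM diagonal exact while lowering the rank of the dense term is familiar in quadratic programming [9].
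- The Newton-based W-cycle comes from [5].

Unlike [6], we do not treat $\mathcal K_h$ as a black box, since we multiply the fine stiffness and mass matrices by a sparse prolongation. Some fine-level information is necessary to exceed order two (Proposition 6.1). Our results are asymptotic: the constants are not optimized, and we report no computations.

Sections 2 and 3 describe the discrete problem and its linear systems. Section 4 contains the two-grid method and the main result, Theorem 4.5. Section 5 treats the multigrid method. Section 6 gives the lower bounds and the application to bang-bang controls.

## 2. Notation and the discrete problem

Let $\mathcal T_{h_0}$ be any conforming triangulation of $\Omega$. We call its elements *macro triangles*, and denote by $\Sigma\supset\partial\Omega$ the union of their edges. Repeatedly joining edge midpoints gives meshes $\mathcal T_h$ of maximal diameter $h\in\{h_02^{-i}:i\ge0\}$.

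Let $\mathcal V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. It has dimension $N_h$, nodal basis $(\varphi_P)$, and $L^2$-projection $\pi_h$. Besides the $L^2$ inner product $\langle\cdot,\cdot\rangle$ we use the lumped inner product
$$
\langle u,v\rangle_h=\sum_P\omega_Pu(P)v(P),\qquad \omega_P=\int_\Omega\varphi_P .
$$
Its norm $\|\cdot\|_h$ is uniformly equivalent to $\|\cdot\|$ on $\mathcal V_h$. Adjoints in the $L^2$ and lumped inner products are marked by $*$ and $\dagger$, respectively. Standard finite element estimates can be found in [3].

**Condition 2.1.** The operator $\mathcal A$ is associated with the form
$$
a(u,v)=\int_\Omega\kappa\nabla u\cdot\nabla v+(b\cdot\nabla u)v+cuv .
$$
The coefficients are $C^\infty$ on each closed macro triangle, and $a(v,v)\ge c_0\|v\|_{H^1}^2$ on $H_0^1(\Omega)$ for some $c_0>0$.

Reentrant corners and coefficient jumps across $\Sigma$ are allowed. Define $\mathcal A_h$ on $\mathcal V_h$ by $\langle\mathcal A_hu,v\rangle=a(u,v)$, and set
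$$
\mathcal K_h=\psi(\mathcal A_h).
$$
In Example B, $\psi(z)=1/z$. In Example A, $\psi$ describes the time stepping and may depend on $h$.

By Condition 2.1 there is $\theta_0<\pi/2$ such that the sesquilinear extension of $a$ satisfies $|\arg a(v,v)|\le\theta_0$. Fix $\theta\in(\theta_0,\pi/2)$.

**Condition 2.2** (Example A only; damping of order $J$). The function $\psi$ is real on $[0,\infty)$ and analytic near the closed sector $|\arg z|\le\theta$. In this sector $|\psi(z)|\le C_\psi(1+|z|)^{-J-1}$, with $C_\psi$ independent of $h$.

This holds for exact time integration, for the backward Euler method, and for the Crank–Nicolson method with damped initial steps; see Appendix B.

As in [6], the discrete problem is to minimize
$$
\mathcal J^h_\beta(u)=\tfrac12\|\mathcal K_hu-f_h\|_h^2+\tfrac\beta2\|u\|_h^2
$$
over $\mathcal V_h$, with the bounds imposed at the interior nodes.

## 3. The linear systems of the interior point method

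A primal-dual iterate consists of a control $u$ strictly between the bounds and positive nodal multipliers $\underline\xi,\overline\xi$. We call it *feasible* if
$$
\beta u+\mathcal K_h^\dagger(\mathcal K_hu-f_h)=(\underline\xi-\overline\xi)/\omega\quad\text{at the nodes}. \tag{3.1}
$$
Whether or not (3.1) holds, eliminating the multipliers from the Newton equations leaves a system for $\mathcal D_\lambda+\mathcal K_h^\dagger\mathcal K_h$; see [6, Section 3]. Here $\mathcal D_\lambda$ is nodal multiplication by
$$
\lambda=\beta+\frac1\omega\left(\frac{\underline\xi}{u-\underline u}+\frac{\overline\xi}{\overline u-u}\right)>0 . \tag{3.2}
$$
After diagonal scaling, the operator to be inverted is
$$
\mathcal G_h=I+\mathcal L_h^\dagger\mathcal L_h,\qquad \mathcal L_h=\mathcal K_h\mathcal D_\lambda^{-1/2}.
$$

For operators that are symmetric positive definite with respect to $\langle\cdot,\cdot\rangle_h$, the spectral distance of [5] is
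$$
d_\sigma(\mathcal S,\mathcal S')=\sup_{v\ne0}\left|\ln\frac{\langle\mathcal Sv,v\rangle_h}{\langle\mathcal S'v,v\rangle_h}\right| .
$$
The properties we need are collected in Appendix A.

## 4. The two-grid preconditioner

### 4.1. Design

Fix powers of two $m>q\ge8$, and put $H=mh$ and $J=q/4$. Let $Z$ be any set of nodes of $\mathcal T_h$; the basic case is $Z=\emptyset$. A closed triangle $T\in\mathcal T_H$ is called *far* if
$$
\operatorname{dist}(T,\Sigma\cup Z)\ge\sqrt h .
$$

Let $\Pi_T$ be Lagrange interpolation of degree $q$ on $T$. Its nodes are vertices of $\mathcal T_{H/q}$, and hence of $\mathcal T_h$. Define $\widehat{\mathcal I}:\mathcal V_h\to\mathcal V_h$ by
$$
(\widehat{\mathcal I}v)(P)=\begin{cases}(\Pi_Tv)(P)&\text{if $P$ lies in a far triangle $T$},\\ v(P)&\text{otherwise.}\end{cases}
$$
The definition is consistent, because Lagrange interpolants agree on common edges.

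Call a node *retained* if it is a Lagrange node of a far triangle or lies in no far triangle. The function $\widehat{\mathcal I}v$ is determined by the values of $v$ at retained nodes, and it agrees with $v$ there. Thus $\widehat{\mathcal I}$ is a projection. Our coarse space is
$$
\widehat{\mathcal V}=\widehat{\mathcal I}\mathcal V_h,\qquad \mathcal V_H\subset\widehat{\mathcal V}\subset\mathcal V_h .
$$
The functions $\widehat{\mathcal I}\varphi_P$, with $P$ retained, form a basis whose supports have diameter $O(H)$. If $H\le\sqrt h$, then
$$
\widehat N:=\dim\widehat{\mathcal V}\le N_{mh/q}+\#\{P:\operatorname{dist}(P,\Sigma\cup Z)\le2\sqrt h\}. \tag{4.1}
$$
For $Z=\emptyset$ the last term is $O(h^{-3/2})$. In particular, $m=2q$ gives $\widehat N\le N_{2h}+O(h^{-3/2})$, and larger $m$ makes the limit of $\widehat N/N_h$ as small as desired.

Let $\widehat\pi$ be the $L^2$-projection onto $\widehat{\mathcal V}$, and let $\widehat{\mathcal A}$ be the operator defined by $a$ on $\widehat{\mathcal V}$. The preconditioner is
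$$
\mathcal S_h=\widehat{\mathcal G}^{-1},\qquad \widehat{\mathcal G}=I+\widehat{\mathcal L}^\dagger\widehat{\mathcal L},\qquad
\widehat{\mathcal L}=\widehat{\mathcal K}\mathcal D_\lambda^{-1/2},\qquad \widehat{\mathcal K}=\psi(\widehat{\mathcal A})\widehat\pi . \tag{4.2}
$$
It is always symmetric positive definite, so conjugate gradients can be used.

To obtain its matrix form, let $\mathbf A$ and $\mathbf M$ be the fine stiffness and mass matrices. Put $\mathbf W=\operatorname{diag}(\omega)$ and $\mathbf D=\operatorname{diag}(\lambda)$, and let $\mathbf P$ represent the inclusion $\widehat{\mathcal V}\subset\mathcal V_h$. With $\widehat{\mathbf A}=\mathbf P^T\mathbf A\mathbf P$ and $\widehat{\mathbf M}=\mathbf P^T\mathbf M\mathbf P$, define
$$
\mathbf F=\psi(\widehat{\mathbf M}^{-1}\widehat{\mathbf A})\widehat{\mathbf M}^{-1},\qquad
\mathbf X=(\mathbf D\mathbf W)^{-1/2}\mathbf M\mathbf P,\qquad \mathbf Y=\mathbf W^{1/2}\mathbf P . \tag{4.3}
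$$
A product with $\mathbf F$ is a coarse state solve; in Example B, $\mathbf F=\widehat{\mathbf A}^{-1}$.

In the orthonormal coordinates $\mathbf W^{1/2}\mathbf u$, the matrix of $\widehat{\mathcal L}$ is $\mathbf Y\mathbf F\mathbf X^T$. Woodbury's identity gives
$$
\mathbf S_h=\mathbf I-\mathbf X(\mathbf I+\mathbf Q\mathbf X^T\mathbf X)^{-1}\mathbf Q\mathbf X^T,\qquad \mathbf Q=\mathbf F^T\mathbf Y^T\mathbf Y\mathbf F .
$$
The system in this formula has size $\widehat N$, and the only fine-grid operations are sparse products.

### 4.2. Analysis

Throughout, $h\le h_*$ for a sufficiently small $h_*\le1$. Unless stated otherwise, $h_*$ and the constants $C,c>0$ depend only on $\mathcal T_{h_0}$, $a$, $q$, $m$ and, in Example A, on $\theta$ and $C_\psi$. They never depend on $h$, $Z$, $\lambda$ or $\beta$.

We first prove interior estimates for discrete solutions, then deduce an approximation property of $\widehat{\mathcal V}$, and finally apply duality.

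In each macro triangle the nodes belong to a lattice $x_0+h(\mathbb Ze_1+\mathbb Ze_2)$, where $h_0e_1$ and $h_0e_2$ are two edges issuing from the vertex $x_0$. The mesh there is invariant under lattice translations. We use the shifts $\tau_ev(P)=v(P+he)$ and the undivided differences $\delta_i=\tau_{e_i}-I$. Put $\varepsilon=\sqrt h$ and
$$
\Omega_s=\{x\in\Omega:\operatorname{dist}(x,\Sigma\cup Z)\ge s\varepsilon\},\qquad |v|_U^2=h^2\sum_{P\in U}v(P)^2,
$$
$$
|\delta^kv|_U=\sum_{|\alpha|=k}|\delta^\alpha v|_U,\qquad [v]_{n,s}=\sum_{k=0}^n\varepsilon^{n-k}|\delta^kv|_{\Omega_s}.
$$
We omit $U$ when $U=\Omega$. Only finitely many values $s\in(0,1]$ will occur, and $n\le q+1$.

If $s'<s$, a bounded number of lattice steps starting in $\Omega_s$ stays in $\Omega_{s'}$ and in the same macro triangle. Since the differences are undivided, it follows that
$$
|\delta^kv|_{\Omega_s}\le C|\delta^{k-1}v|_{\Omega_{s'}},\qquad [v]_{n,s}\le C|v|_{\Omega_{s'}} . \tag{4.4}
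$$

Let $\tilde a$ denote either $a$ or its transpose, and write $\mathsf Av(P)=\tilde a(v,\varphi_P)$.

**Lemma 4.1.** *Assume Condition 2.1. On the part of $\Omega_s$ in each macro triangle,*
$$
\mathsf A=\sum_{|\gamma|\le2}\sum_eh^{2-|\gamma|}\phi_{\gamma,e}\,\tau_e\delta^\gamma, \tag{4.5}
$$
*where $e$ ranges over a fixed finite set. The functions $\phi_{\gamma,e}$ and their derivatives of each order are bounded uniformly in $h$. Moreover, if the nodal values of $w$ vanish outside $\Omega_s$, then*
$$
|\delta^2w|\le C\big(|\mathsf Aw|+h|\delta w|+h^2|w|\big). \tag{4.6}
$$

*Proof.* Integration by parts within a macro triangle shows that the transpose of $a$ has the same form as $a$ there. It therefore suffices to prove (4.5) for $a$.

Split $\kappa=\kappa(P)+(\kappa-\kappa(P))$. Each map $v\mapsto\int\partial_jv\,\partial_i\varphi_P$ is a fixed stencil, independent of $h$, that annihilates affine functions. Such a stencil is a combination of shifted second differences. This gives the terms with $|\gamma|=2$.

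On an element adjacent to $P$, the vector $\nabla\varphi_P$ is $h^{-1}$ times a fixed vector. The vector $\nabla v$ is $h^{-1}$ times a fixed combination of shifted first differences. By Taylor's formula, the integral of $\kappa-\kappa(P)$ over the element is $h^3$ times a uniformly smooth function of $P$. This contribution and the advection term give the terms with $|\gamma|=1$. The reaction term gives those with $\gamma=0$.

For (4.6), let $(\cdot,\cdot)$ be the inner product belonging to $|\cdot|$, and let $\delta_i'$ be the adjoint of $\delta_i$. Coercivity, applied to $\delta_iw$, gives
$$
c\sum_j|\delta_j\delta_iw|^2\le(\mathsf A\delta_iw,\delta_iw)
=(\mathsf Aw,\delta_i'\delta_iw)+\big((\mathsf A\delta_i-\delta_i\mathsf A)w,\delta_iw\big).
$$
We have $|\delta_i'\delta_iw|=|\delta_i^2w|$. The product rule
$$
\delta_i(\phi z)=\phi\,\delta_iz+(\delta_i\phi)\,\tau_{e_i}z \tag{4.7}
$$
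and (4.5) bound the commutator, so that
$$
|\delta^2w|^2\le C|\mathsf Aw|\,|\delta^2w|+Ch|\delta w|\big(|\delta^2w|+h|\delta w|+h^2|w|\big).
$$
Young's inequality yields (4.6). ∎

For $g,v\in\mathcal V_h$ we write $g\rightsquigarrow v$ if $v$ solves one of the problems
$$
\tilde a(v,z)=\langle g,z\rangle\quad\forall z\in\mathcal V_h,\qquad\text{or}\qquad \tilde a(v,z)=\langle g,z\rangle_h\quad\forall z\in\mathcal V_h .
$$
In each case $\|v\|\le C\|g\|$. Inside a macro triangle, $\mathsf Av$ equals $h^2$ times a fixed stencil applied to $g$.

**Lemma 4.2.** *Assume Condition 2.1. If $g\rightsquigarrow v$, $n\ge2$ and $s'<s$, then*
$$
[v]_{n,s}\le C\big(h^2[g]_{n-2,s'}+\varepsilon^{n-1}\|v\|\big). \tag{4.8}
$$

*Proof.* Choose $s'<s_3<s_2<s_1<s$. Mollify the indicator function of $\Omega_{(s_1+s_2)/2}$ on a scale proportional to $\varepsilon$. This gives a function $\chi$ that equals one on $\Omega_{s_1}$, vanishes outside $\Omega_{s_2}$, and satisfies
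$$
|\delta^\gamma\chi(P)|\le C(h/\varepsilon)^{|\gamma|}=C\varepsilon^{|\gamma|}.
$$
The constants are independent of $Z$. The coefficients $\phi_{\gamma,e}$ obey the same bounds, since $h\le\varepsilon$.

Let $|\alpha|=n-2$ and $w=\chi\delta^\alpha v$. By (4.5) and (4.7),
$$
\mathsf Aw=\chi\,\delta^\alpha\mathsf Av+\rho .
$$
The remainder $\rho$ is supported in $\Omega_{s_3}$ and consists of boundedly many terms of two kinds.

- If at least one difference falls on $\chi$ or on a coefficient, the term is a shifted difference of $v$ of some order $k\le n-1$, multiplied by a factor $O(\varepsilon^{n-k})$.
- The remaining terms contain $\tau_e\chi-\chi=O(\varepsilon)$. Each is a shifted difference of $v$ of some order $k\le n$, multiplied by a factor $O(\varepsilon^{n-k+1})$. When $k=n$ we lower the order by one using (4.4).

Hence $|\rho|\le C\varepsilon[v]_{n-1,s'}$. The same bound holds for $h|\delta w|+h^2|w|$. Also $|\chi\delta^\alpha\mathsf Av|\le Ch^2[g]_{n-2,s'}$.

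On $\Omega_s$ the second differences of $w$ coincide with those of $\delta^\alpha v$. Applying (4.6), summing over $\alpha$, and adding the differences of lower order, we get
$$
[v]_{n,s}\le C\big(h^2[g]_{n-2,s'}+\varepsilon[v]_{n-1,s'}\big).
$$
Apply this inequality for $n,n-1,\dots,2$ on a sequence of intermediate sets, and use $\varepsilon[g]_{k-1,s}\le[g]_{k,s}$. The last remainder is $\varepsilon^{n-1}[v]_{1,s'}$, which is at most $C\varepsilon^{n-1}\|v\|$ by (4.4). ∎

The next result says that each discrete solve gains two orders of approximability by $\widehat{\mathcal V}$.

**Proposition 4.3.** *Assume Condition 2.1. If $v_0\rightsquigarrow v_1\rightsquigarrow\dots\rightsquigarrow v_j$ with $1\le j\le J$, then*
$$
\|v_j-\widehat{\mathcal I}v_j\|_{H^1}\le Ch^{2j-1}\big(|v_0|_{\Omega\setminus Z}+\|v_1\|\big)\le Ch^{2j-1}\|v_0\| . \tag{4.9}
$$

*Proof.* Apply (4.8) to $v_j,v_{j-1},\dots,v_1$ with $n=q+1,q-1,\dots,q+3-2j$. This gives
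$$
[v_j]_{q+1,1/2}\le C\Big(h^{2j}[v_0]_{q+1-2j,\,1/4}+\sum_{i=0}^{j-1}h^{2i}\varepsilon^{q-2i}\|v_{j-i}\|\Big).
$$
We have $h^{2i}\varepsilon^{q-2i}\le\varepsilon^q=h^{2J}\le h^{2j}$ and $\|v_{j-i}\|\le C\|v_1\|$. Since $\Omega_{1/8}$ does not meet $Z$, (4.4) implies
$$
|\delta^{q+1}v_j|_{\Omega_{1/2}}\le Ch^{2j}\big(|v_0|_{\Omega\setminus Z}+\|v_1\|\big). \tag{4.10}
$$

A far triangle $T$ is half of a lattice parallelogram $Q_T\subset\Omega_{1/2}$ with $(m+1)^2$ nodes. Consider the differences of order $q+1$ whose stencils lie in $Q_T$. By Newton's interpolation formula, their common kernel consists of the polynomials of total degree at most $q$. The map $v\mapsto(v-\Pi_Tv)|_T$ vanishes on this kernel.

In lattice coordinates there are only two shapes of $T$, and the spaces involved have fixed finite dimension. Therefore
$$
|v-\Pi_Tv|_T\le C|\delta^{q+1}v|_{Q_T}.
$$
The sets $Q_T$ have bounded overlap, and $v-\widehat{\mathcal I}v$ vanishes at all nodes outside the far triangles. Summation gives $\|v-\widehat{\mathcal I}v\|\le C|\delta^{q+1}v|_{\Omega_{1/2}}$. Now (4.9) follows from (4.10) and the inverse inequality on $\mathcal V_h$. ∎

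**Proposition 4.4.** *In Example A, Conditions 2.1 and 2.2 imply $\|\mathcal K_h-\widehat{\mathcal K}\|\le Ch^{2J}$ on $\mathcal V_h$.*

*Proof.* Put $\mathcal B=\mathcal A_h^{-1}$, $\widehat{\mathcal B}=\widehat{\mathcal A}^{-1}\widehat\pi$ and $\mathcal E=\mathcal B-\widehat{\mathcal B}$. Let $0\le i,j\le J-1$. The function $\mathcal E\mathcal B^ju$ is the Galerkin error of $\mathcal B^{j+1}u$ in $\widehat{\mathcal V}$. By Galerkin orthogonality,
$$
\langle\mathcal B^i\mathcal E\mathcal B^ju,g\rangle=a\big(\mathcal E\mathcal B^ju,\,(I-\widehat{\mathcal I})(\mathcal B^*)^{i+1}g\big).
$$
Céa's lemma and (4.9) bound the right side by $Ch^{2j+1}h^{2i+1}\|u\|\,\|g\|$. Hence
$$
\|\mathcal B^i\mathcal E\mathcal B^j\|\le Ch^{2(i+j+1)}. \tag{4.11}
$$
In the expansion of $(\mathcal B-\mathcal E)^J$, every product other than $\mathcal B^J$ splits into factors of the form (4.11), of total length $J$. Consequently
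$$
\|\mathcal B^J-\widehat{\mathcal B}^J\|+\|\mathcal B^{J-1}\mathcal E\|\le Ch^{2J}. \tag{4.12}
$$

Let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|\le\theta$. The numerical ranges of $\mathcal A_h$ and $\widehat{\mathcal A}$ lie in $\{|\arg z|\le\theta_0,\ \operatorname{Re}z\ge c_0\}$. Their resolvents are therefore bounded by $C/(1+|z|)$ on $\Gamma$. It follows that $(I-z\mathcal B)^{-1}$, $(I-z\widehat{\mathcal B})^{-1}$ and $z\mathcal B(I-z\mathcal B)^{-1}$ are uniformly bounded there.

Cauchy's formula for the function $z^{J-1}\psi(z)$ gives
$$
\mathcal K_h=-\frac1{2\pi \mathrm i}\int_\Gamma z^{J-1}\psi(z)\,\mathcal B^J(I-z\mathcal B)^{-1}\,dz .
$$
The same formula with $\widehat{\mathcal B}$ gives $\widehat{\mathcal K}$, since both sides vanish on the kernel of $\widehat\pi$. Finally,
$$
\mathcal B^J(I-z\mathcal B)^{-1}-\widehat{\mathcal B}^J(I-z\widehat{\mathcal B})^{-1}
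=\Big(z\mathcal B(I-z\mathcal B)^{-1}\mathcal B^{J-1}\mathcal E+\mathcal B^J-\widehat{\mathcal B}^J\Big)(I-z\widehat{\mathcal B})^{-1}.
$$
By (4.12) this is $O(h^{2J})$ uniformly on $\Gamma$. The scalar factor $z^{J-1}\psi(z)$ is integrable by Condition 2.2. ∎

We can now prove the main result.

**Theorem 4.5.** *Assume Condition 2.1, and define $\mathcal S_h$ by (4.2). There are $C,h_*>0$, independent of $\lambda$, $Z$, $t$ and $\beta$, such that the following statements hold for $h\le h_*$.*

(a) *In Example B, let $0<t\le1$. Let $\lambda$ be any positive nodal function with $\lambda\ge t$ outside $Z$. Then*
$$
d_\sigma(\mathcal G_h^{-1},\mathcal S_h)\le\ln\left(1+C\,\frac{h^4}{t}\right).
$$
*In particular, if $0<\beta\le1$, one may take $Z=\emptyset$ and $t=\beta$ at every IPM iterate.*

(b) *In Example A, assume also Condition 2.2 with $J=q/4$, and take $Z=\emptyset$. Then for every $\lambda\ge\beta>0$,*
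$$
d_\sigma(\mathcal G_h^{-1},\mathcal S_h)\le2\ln\left(1+C\,\frac{h^{2J}}{\sqrt\beta}\right).
$$

*Proof.* Part (b) follows from Proposition 4.4 and Lemma A.1.

For (a), let $v\in\mathcal V_h$ and put
$$
u=\mathcal D_\lambda^{-1/2}v,\qquad y=\mathcal K_hu,\qquad \widehat y=\widehat{\mathcal K}u,\qquad \Theta=|u|_{\Omega\setminus Z}+\|y\| .
$$
The error $e=y-\widehat y$ satisfies $a(e,z)=0$ for all $z\in\widehat{\mathcal V}$. Céa's lemma and (4.9) with $j=1$ give $\|e\|_{H^1}\le Ch\Theta$.

Define $p,r\in\mathcal V_h$ by $a(z,p)=\langle y,z\rangle_h$ and $a(z,r)=\langle e,z\rangle_h$ for all $z\in\mathcal V_h$. Since $e\rightsquigarrow r$,
$$
\|e\|_h^2=a(e,r-\widehat{\mathcal I}r)\le Ch\Theta\cdot h\|e\|,\qquad\text{so}\qquad \|e\|_h\le Ch^2\Theta . \tag{4.13}
$$
Since $u\rightsquigarrow y\rightsquigarrow p$, we may use (4.9) with $j=2$ to obtain
$$
|\langle e,y\rangle_h|=|a(e,p-\widehat{\mathcal I}p)|\le Ch\Theta\cdot h^3\Theta .
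$$

Now $\|y\|_h^2-\|\widehat y\|_h^2=2\langle e,y\rangle_h-\|e\|_h^2$, and $|u|^2_{\Omega\setminus Z}\le Ct^{-1}\|v\|_h^2$. Therefore
$$
\big|\langle(\mathcal G_h-\widehat{\mathcal G})v,v\rangle_h\big|\le\varrho\,\big(t^{-1}\|v\|_h^2+\|\mathcal L_hv\|_h^2\big),\qquad \varrho=Ch^4 .
$$
Because $t\le1$ and $\widehat{\mathcal G}\ge I$, this implies
$$
\widehat{\mathcal G}\le(1+\varrho/t)\,\mathcal G_h,\qquad (1-\varrho)\,\mathcal G_h\le(1+\varrho/t)\,\widehat{\mathcal G}.
$$
Choose $h_*$ so that $\varrho\le1/2$. Then $(1+\varrho/t)/(1-\varrho)\le1+4\varrho/t$. The assertion follows, since $d_\sigma$ is invariant under inversion. ∎

With $Z=\emptyset$, neither $\widehat{\mathcal V}$ nor $\widehat{\mathcal K}$ depends on the iterate. Only the sparse matrices $\mathbf X$ and $\mathbf X^T\mathbf X$ need to be updated.

## 5. The multigrid preconditioner

We now replace the exact coarse solve by a W-cycle. Let $Z=\emptyset$, $0<\beta\le1$ and $\lambda\ge\beta$. Below the level of $\widehat{\mathcal V}$ we use the ordinary discretizations, for which we need an error estimate of the kind used in [5, 6].

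**Condition 5.1.** On all meshes of the hierarchy, $\|\mathcal K-\mathcal K_h\pi_h\|\le Ch^2$ in the $L^2$ operator norm.

Constants in this section may depend on the one in Condition 5.1.

Let $H_i=H_02^{-i}$ be mesh sizes of the hierarchy, with $H_{\ell-1}=H$ for some $\ell\ge1$. Level $i<\ell$ has the space $\mathcal V_{H_i}$ and the operator $\mathcal K_{H_i}\pi_{H_i}$. Level $\ell$ has $\widehat{\mathcal V}$ and $\widehat{\mathcal K}$. These spaces are nested.

Define $\mathbf X_i$ and $\mathbf Y_i$ as in (4.3), using the inclusion of the level-$i$ space in $\mathcal V_h$. Put $\mathbf F_\ell=\mathbf F$. For $i<\ell$, put $\mathbf F_i=\mathbf K_{H_i}\mathbf M_{H_i}^{-1}$, where $\mathbf K_{H_i}$ is the nodal matrix of $\mathcal K_{H_i}$. The scaled level operators have the matrices $\mathbf L_i=\mathbf Y_i\mathbf F_i\mathbf X_i^T$.

By (4.13) or Proposition 4.4, $\|\mathcal K_h-\widehat{\mathcal K}\|\le Ch^2$. Together with Condition 5.1 this gives, in the Euclidean operator norm,
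$$
\|\mathbf L_i-\mathbf L_{i-1}\|\le\eta_i:=C_1H_i^2/\sqrt\beta,\qquad1\le i\le\ell. \tag{5.1}
$$

An inexact solve inside Woodbury's formula could lose powers of $\beta$. We avoid this by applying the Newton iteration of [5] to the augmented matrices
$$
\mathbf U_i=\begin{pmatrix}\mathbf I&\mathbf L_i^T\\ \mathbf L_i&-\mathbf I\end{pmatrix},\qquad\text{which satisfy}\qquad
\mathbf U_i^2=\begin{pmatrix}\mathbf I+\mathbf L_i^T\mathbf L_i&0\\0&\mathbf I+\mathbf L_i\mathbf L_i^T\end{pmatrix}. \tag{5.2}
$$
Thus $\|\mathbf U_i^{-1}\|\le1$, and the upper left block of $\mathbf U_\ell^{-1}$ is $\mathbf S_h$. Write $\mathfrak N_i(\mathbf T)=2\mathbf T-\mathbf T\mathbf U_i\mathbf T$, and fix an integer $\nu\ge1$.

**Algorithm 1:** *Definition of $\mathcal S_h^{mg}$.*

1. Set $\mathbf T_0=\mathbf U_0^{-1}$.
2. For $1\le i<\ell$, set $\mathbf T_i=\mathfrak N_i(\mathbf T_{i-1})$.
3. Obtain $\mathbf T_\ell$ from $\mathbf T_{\ell-1}$ by $\nu$ applications of $\mathfrak N_\ell$.
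4. Let $\mathbf S_h^{mg}$ be the upper left block of $\mathbf T_\ell$.

**Theorem 5.2.** *Assume Conditions 2.1 and 5.1, and in Example A also Condition 2.2. There are $c,C>0$, independent of $\ell$, such that the following holds. If $h\le h_*$, $0<\beta\le1$, $\lambda\ge\beta$ and $H_0^2\le c\sqrt\beta$, then $\mathcal S_h^{mg}$ is symmetric positive definite, and*
$$
d_\sigma(\mathcal G_h^{-1},\mathcal S_h^{mg})\le
\begin{cases}
Ch^4/\beta&\text{in Example B, with }\nu=1,\\[2pt]
C\,(h^2/\sqrt\beta)^J&\text{in Example A, with }2^\nu=J.
\end{cases}
$$

*Proof.* All the matrices $\mathbf T_i$ are symmetric. Measure errors by $\Delta_i(\mathbf T)=\mathbf U_i\mathbf T\mathbf U_i-\mathbf U_i$, so that
$$
\mathbf T=\mathbf U_i^{-1}+\mathbf U_i^{-1}\Delta_i(\mathbf T)\mathbf U_i^{-1}. \tag{5.3}
$$
Substitution gives $\Delta_i(\mathfrak N_i(\mathbf T))=-\Delta_i(\mathbf T)\mathbf U_i^{-1}\Delta_i(\mathbf T)$. Hence
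$$
\|\Delta_i(\mathfrak N_i(\mathbf T))\|\le\|\Delta_i(\mathbf T)\|^2. \tag{5.4}
$$
With $\mathbf E=\mathbf U_i-\mathbf U_{i-1}$, formula (5.3) at level $i-1$ gives
$$
\Delta_i(\mathbf T)=\mathbf E+\mathbf E\mathbf U_{i-1}^{-1}\mathbf E+(\mathbf I+\mathbf E\mathbf U_{i-1}^{-1})\,\Delta_{i-1}(\mathbf T)\,(\mathbf I+\mathbf U_{i-1}^{-1}\mathbf E).
$$
By (5.1), $\|\mathbf E\|\le\eta_i$, and so
$$
\|\Delta_i(\mathbf T)\|\le\eta_i+\eta_i^2+(1+\eta_i)^2\|\Delta_{i-1}(\mathbf T)\|. \tag{5.5}
$$

Choose $c$ so that $\eta_1\le1/100$. We claim that $\|\Delta_i(\mathbf T_{i-1})\|\le2\eta_i$ for $1\le i\le\ell$. For $i=1$ this follows from (5.5), since $\Delta_0(\mathbf T_0)=0$. If the claim holds for $i-1$, then (5.4) gives $\|\Delta_{i-1}(\mathbf T_{i-1})\|\le4\eta_{i-1}^2=64\eta_i^2$. By (5.5),
$$
\|\Delta_i(\mathbf T_{i-1})\|\le\eta_i\,(1+0.01+1.01^2\cdot0.64)\le2\eta_i ,
$$
which proves the claim.

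The $\nu$ final steps give $\|\Delta_\ell(\mathbf T_\ell)\|\le\zeta:=(2\eta_\ell)^{2^\nu}<1/2$. By (5.2), $\|\mathbf U_\ell^{-1}(\mathbf r,0)\|^2=\mathbf r^T\mathbf S_h\mathbf r$. Thus (5.3) implies
$$
|\mathbf r^T(\mathbf S_h^{mg}-\mathbf S_h)\mathbf r|\le\zeta\,\mathbf r^T\mathbf S_h\mathbf r .
$$
Hence $\mathcal S_h^{mg}$ is positive definite and $d_\sigma(\mathcal S_h,\mathcal S_h^{mg})\le2\zeta$. Since $\eta_\ell\le Ch^2/\sqrt\beta$ and $\beta\le1$, Theorem 4.5 and the triangle inequality complete the proof. ∎

Although $\mathbf U_i$ has size $2N_h$, the recursion can be run on coarse vectors. Put $\mathbf I_\pm=\operatorname{diag}(\mathbf I,-\mathbf I)$ and
$$
\boldsymbol\Phi_i=\operatorname{diag}(\mathbf X_i,\mathbf Y_i),\qquad
\mathbf C_i=\begin{pmatrix}0&\mathbf F_i^T\\ \mathbf F_i&0\end{pmatrix},\qquad
\boldsymbol\Gamma_i=\boldsymbol\Phi_i^T\mathbf I_\pm\boldsymbol\Phi_i .
$$
Then $\mathbf U_i=\mathbf I_\pm+\boldsymbol\Phi_i\mathbf C_i\boldsymbol\Phi_i^T$. Moreover $\boldsymbol\Phi_{i-1}=\boldsymbol\Phi_i\mathbf J_i$, where $\mathbf J_i$ consists of two diagonal copies of the inclusion of level $i-1$ in level $i$.

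Suppose $\mathbf T=\mathbf I_\pm-\mathbf I_\pm\boldsymbol\Phi_i\mathbf R\boldsymbol\Phi_i^T\mathbf I_\pm$. Multiplication shows that $\mathfrak N_i(\mathbf T)$ has the same form, with $\mathbf R$ replaced by
$$
\mathbf R+(\mathbf I-\mathbf R\boldsymbol\Gamma_i)\big(\mathbf C_i(\mathbf I-\boldsymbol\Gamma_i\mathbf R)-\mathbf R\big).
$$
The matrix $\mathbf T_0$ has this form with $\mathbf R_0=(\mathbf I+\mathbf C_0\boldsymbol\Gamma_0)^{-1}\mathbf C_0$. The inverse exists because $\det(\mathbf I+\mathbf C_0\boldsymbol\Gamma_0)=\det(\mathbf I_\pm\mathbf U_0)\ne0$. Each $\mathbf T_i$ is therefore determined by a coarse matrix $\mathbf R_i$, which is applied as follows.

**Algorithm 2:** *Matrix-free evaluation of $MG(\mathbf b,i)=\mathbf R_i\mathbf b$, for $\nu=1$.*

1. If $i=0$, return $\mathbf R_0\mathbf b$.
2. Set $\mathbf x=\mathbf J_i\,MG(\mathbf J_i^T\mathbf b,\,i-1)$.
3. Set $\mathbf s=\mathbf C_i(\mathbf b-\boldsymbol\Gamma_i\mathbf x)-\mathbf x$.
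4. Return $\mathbf x+\mathbf s-\mathbf J_i\,MG(\mathbf J_i^T\boldsymbol\Gamma_i\mathbf s,\,i-1)$.

For $\nu>1$, repeat the top level with the identity as inclusion. Then $\mathbf S_h^{mg}\mathbf r=\mathbf r-\mathbf X_\ell\mathbf x_1$, where $\mathbf x_1$ is the first block of $\mathbf R_\ell(\mathbf X_\ell^T\mathbf r,0)$.

One application uses $2^\nu-1$ pairs of state and adjoint solves in $\widehat{\mathcal V}$, and none in $\mathcal V_h$. On each lower level the number of visits doubles, while the dimension drops by a factor of about four. The matrices $\boldsymbol\Gamma_i$ are sparse and satisfy $\boldsymbol\Gamma_{i-1}=\mathbf J_i^T\boldsymbol\Gamma_i\mathbf J_i$. For fixed $q,m,\nu$, the work apart from the coarse state and adjoint solves and the level-zero problem is therefore $O(N_h)$. This includes the update when $\lambda$ changes.

## 6. Sharpness and an application

### 6.1. Lower bounds

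**Proposition 6.1.** (a) *In Example B, assume Condition 2.1 and let $t>0$. Let $\mathcal S$ be symmetric positive definite with $\operatorname{rank}(\mathcal S-I)<\#\{P:\lambda(P)\le t\}$. Then*
$$
d_\sigma(\mathcal G_h^{-1},\mathcal S)\ge\ln(1+ch^4/t).
$$

(b) *Assume Condition 5.1, $\mathcal K\neq0$ and $\lambda\equiv\beta\in(0,1]$. Let $\mathcal G_h'$ be defined like $\mathcal G_h$, with $(1+h^2)\mathcal K_h$ in place of $\mathcal K_h$. For small $h$, every symmetric positive definite $\mathcal S$ has distance at least $ch^2$ from $\mathcal G_h^{-1}$ or from $(\mathcal G_h')^{-1}$.*

*Proof.* (a) The inverse inequality gives $\|u\|^2=a(\mathcal K_hu,u)\le Ch^{-2}\|\mathcal K_hu\|\,\|u\|$. By the rank assumption there is $v\ne0$ with $\mathcal Sv=v$ whose nodal values vanish where $\lambda>t$. For this $v$,
$$
\langle\mathcal S^{-1}v,v\rangle_h=\|v\|_h^2,\qquad \langle\mathcal G_hv,v\rangle_h\ge(1+ch^4/t)\|v\|_h^2 .
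$$

(b) For small $h$, the largest singular value $\sigma$ of $\mathcal L_h$ is bounded below by a positive constant. Testing with the corresponding singular vector gives
$$
d_\sigma(\mathcal G_h,\mathcal G_h')\ge\ln\left(1+\frac{2h^2\sigma^2}{1+\sigma^2}\right)\ge2ch^2 .
$$
The triangle inequality finishes the proof. ∎

Since $\operatorname{rank}(\mathcal S_h-I)\le\widehat N$, part (a) shows that the elliptic bound in (1.3) is attained, up to its constant, whenever $\lambda\le2\beta$ at more than $\widehat N$ nodes. No other symmetric correction of the same rank then has a better order.

In part (b), the change of $\mathcal K_h$ preserves Condition 5.1 and the approximation hypotheses of [6], with uniform constants. It also leaves all coarser operators unchanged. Order two is therefore optimal for preconditioners that depend only on $\lambda$ and on $\mathcal K_{2h},\mathcal K_{4h},\dots$.

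### 6.2. Bang-bang controls

Choosing $Z=\{\lambda<t\}$ removes $\beta$ from Theorem 4.5(a). This is useful when the coarse space remains small, as it does in the following situation.

**Corollary 6.2.** *In Example B, assume Condition 2.1, and suppose that $\mathcal K$ and $\mathcal K^*$ map $L^2(\Omega)$ boundedly into $H^2(\Omega)$. Let the bounds $\underline u<\overline u$ be constants, and let $f_h\to f$ in $L^2$. Let $u_*$ solve (1.1) with $\beta=0$, and suppose that $p_*=\mathcal K^*(\mathcal Ku_*-f)$ vanishes only on a set of measure zero.*

*For each $\vartheta>0$ there are $m$ and $t,\gamma,C>0$, depending also on these data, with the following property. Let $h\le\gamma$ and $0\le\beta\le\gamma$. At every feasible iterate with $\mathcal J_\beta^h(u)\le\min\mathcal J_\beta^h+\gamma$, the choice $q=8$, $Z=\{P:\lambda(P)<t\}$ gives*
$$
\widehat N\le\vartheta N_h,\qquad d_\sigma(\mathcal G_h^{-1},\mathcal S_h)\le Ch^4 .
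$$

*Proof.* Let $g$ denote either side of (3.1). We first show that $\max_P|g(P)-p_*(P)|\to0$ along any sequence of such iterates $u_h$ with $\gamma\to0$. It suffices to consider a subsequence with $u_h\rightharpoonup u$ in $L^2$. The limit $u$ is admissible.

The $H^2$ regularity implies Condition 5.1. Since $\mathcal K$ is compact, $z_h:=\mathcal K_hu_h-f_h$ converges in $L^2$ to $z:=\mathcal Ku-f$.

Define $\mathcal M$ on $\mathcal V_h$ by $\langle\mathcal Mv,w\rangle_h=\langle v,w\rangle$. Then $(\mathcal Mv)(P)=\omega_P^{-1}\int v\varphi_P$ is a local average. The quadrature estimate
$$
|\langle v,w\rangle_h-\langle v,w\rangle|\le Ch\|\nabla v\|\,\|w\|
$$
and approximation of $z$ by smooth functions show that $\|z_h\|_h\to\|z\|$ and $\mathcal M^{-1}z_h\to z$ in $L^2$.

By mollification and interpolation, $u_*$ is an $L^2$-limit of discrete admissible controls. Hence $\limsup\min\mathcal J_\beta^h\le\mathcal J_0(u_*)$, and so $u$ is optimal for $\beta=0$. Strict convexity in the state gives $\mathcal Ku=\mathcal Ku_*$.

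Condition 5.1, interpolation and the inverse inequality yield $\|(\mathcal K_h^*-\mathcal K^*)w\|_{L^\infty}\le Ch\|w\|$ for $w\in\mathcal V_h$. Since $H^2(\Omega)\subset C(\overline\Omega)$, the functions $p_h=\mathcal K_h^*\mathcal M^{-1}z_h$ converge uniformly to $p_*$. Finally, $\mathcal K_h^\dagger=\mathcal M\mathcal K_h^*\mathcal M^{-1}$, so $g=\beta u_h+\mathcal Mp_h$. This proves the convergence of $g$.

Put $R=\overline u-\underline u$. By (3.1) and (3.2), $\lambda\ge|g|/R$. For fixed $t$ and small $\gamma$, the set $Z$ is therefore contained in the compact set
$$
E_t=\{x\in\overline\Omega:|p_*(x)|\le2Rt\}.
$$
By (4.1),
$$
\widehat N/N_h\le(8/m)^2+C'\operatorname{area}(E_t)+o(1)\qquad\text{as }h\to0,
$$
where $C'$ depends only on $\mathcal T_{h_0}$. The area of $E_t$ tends to zero with $t$. Choose $m$ large, then $t$ small, and then $\gamma$ small. The dimension bound follows, and Theorem 4.5(a) gives the bound on $d_\sigma$. ∎

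The corollary concerns the two-grid method only. The multigrid result, Theorem 5.2, still requires $H_0^2\le c\sqrt\beta$.

## Appendix A. Properties of the spectral distance

The number $d_\sigma(\mathcal S,\mathcal S')$ is the least $d\ge0$ such that $e^{-d}\mathcal S'\le\mathcal S\le e^d\mathcal S'$. Hence $d_\sigma$ is a metric, and it is unchanged when both arguments are inverted. The spectrum of $\mathcal S\mathcal G$ lies in $[e^{-d},e^d]$ for $d=d_\sigma(\mathcal G^{-1},\mathcal S)$.

**Lemma A.1.** *If $\|(\mathcal L-\widehat{\mathcal L})v\|_h\le\eta\|v\|_h$ for all $v$, then*
$$
d_\sigma(I+\mathcal L^\dagger\mathcal L,\ I+\widehat{\mathcal L}^\dagger\widehat{\mathcal L})\le2\ln(1+\eta).
$$

*Proof.* In the Hilbert space $\mathcal V_h\times\mathcal V_h$,
$$
\|(v,\mathcal Lv)\|_h\le\|(v,\widehat{\mathcal L}v)\|_h+\eta\|v\|_h\le(1+\eta)\|(v,\widehat{\mathcal L}v)\|_h .
$$
Square this inequality, and then exchange the two operators. ∎

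## Appendix B. Time-stepping schemes

We verify Condition 2.2 uniformly in the time step $k=T_f/n$. Put $s=J+1$ and let $|\arg z|\le\theta$. The case $\psi(z)=e^{-T_fz}$ is immediate.

For the backward Euler method with $n\ge s$,
$$
|\psi(z)|=|1+kz|^{-n}\le\left(1+\frac{T_f|z|\cos\theta}{s}\right)^{-s}.
$$

For the Crank–Nicolson method, let $n\ge2s$. Following Rannacher [14], replace the first $s$ steps by $2s$ backward Euler half steps. Then
$$
\psi(z)=(1+kz/2)^{-2s}\,r(kz)^{n-s},\qquad r(\zeta)=\frac{2-\zeta}{2+\zeta},
$$
and $|\psi|\le1$ in the sector. The identity $|r(\zeta)|^2=1-8\operatorname{Re}\zeta/|2+\zeta|^2$ gives
$$
|r(\zeta)|\le\exp\big(-c\min(|\zeta|,|\zeta|^{-1})\big).
$$
If $k|z|\le1$, then $|\psi(z)|\le e^{-cT_f|z|/2}$. If $k|z|\ge1$, then
$$
|\psi(z)|\le C(k|z|)^{-2s}e^{-cn/(2k|z|)}\le C(k|z|)^{-2s}(k|z|/n)^s=C(T_f|z|)^{-s}.
$$
Together these bounds give Condition 2.2.
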